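# Wrapper induction from one labeled page: Bounded-depth templates with drift below 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

A wrapper extracts data from the pages of a site, and the main cost of learning one is labeling examples. We identify a setting in which unlabeled pages do all of the generalization. Pages come from a template built of delimiter-terminated fields, alternatives selected by fixed tokens, and lists closed by a fixed token. The delimiters are unknown, may be numerous, and may occur inside other fields. Our statistical assumption is that earlier text shifts certain expected lengths of later text by at most κ < 1/2 tokens. We call κ the *drift*. Sites with independent parts have drift 0, however each part is distributed.

For fixed nesting depth and κ, we give a polynomial-time algorithm that uses unlabeled pages and one typical labeled page displaying every wanted template boundary. With high probability, its wrapper never errs on a page that fits the template, and abstains with probability at most ε. The constant 1/2 is optimal: at drift 1/2, learning K boundaries can require Ω(K/ε) random labeled pages, even if the page distribution is known. When no wanted boundary lies in an alternative or a possibly empty list, the labeled page can be replaced by recognizers that are right slightly more than half of the time.

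*Keywords:* Wrapper induction; Information extraction; Semi-supervised learning; Label complexity; Stopping times

## 1. Introduction

Kushmerick [10] posed wrapper construction as learning from labeled pages. His aim was to automate the task completely, and two obstacles remained. First, his experiments usually needed two or three examples, while his guarantees needed hundreds or thousands. Second, someone had to label the examples. His method for doing so automatically required one perfect recognizer, with one-sided errors from all the others.

To see why a few labels are hard to trust, consider a fictitious bird guide (the line breaks are for display only):

```
<UL>
<LI><B>Kestrel</B> hovers over fields<HR><I>34 cm</I></LI>
<LI><B>Wren</B> is <I>very</I> loud<HR><I>10 cm</I></LI>
</UL>
```

We want each bird's name and size. If the labeled page contains only records like the first, then "go to the next `<I>`" locates the size just as well as "go to the next `<HR>`, then to the next `<I>`". A supervised learner must wait for a labeled record like the second.

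Yet unlabeled pages already distinguish the rules. Suppose descriptions are independent of what follows them. The expected amount of text after `<HR>` is then the same whether or not an `<I>` came first. The expected amount after the first `<I>` is larger when that `<I>` precedes the `<HR>`. This difference can be measured with no labels and no model of the descriptions.

We turn this observation into an algorithm. Let $n$ bound the page length, $d$ the nesting depth, and $\kappa$ the drift defined in Section 2. Let $K$ be the number of wanted boundaries. Our results are as follows.

**I — LEARNING.** Suppose $\kappa<1/2$. The following algorithms run in time $(n/(1-2\kappa))^{O(d+1)}$ times a polynomial in the accuracy and confidence parameters.

- **I-1 — No labels.** For $d=0$, unlabeled pages yield a segmentation rule whose cuts include every true field boundary (Theorem 1).
- **I-2 — One label.** For any $d$, one typical labeled page that displays every wanted boundary yields a wrapper that never errs on pages fitting the template and rarely abstains. The number of labeled pages does not grow with $K$, $n$ or $1/\varepsilon$. This is our main result (Theorem 2).
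- **I-3 — Corroboration.** If no wanted boundary lies in an alternative or a possibly empty list, recognizers of accuracy $1/2+\Delta$ can replace the labeled page. Their errors may be arbitrary (Theorem 5).

**II — LIMITS.**

- **II-1 — Sample cost.** At $\kappa=1/2$, $\Omega(K/\varepsilon)$ random labeled pages can be necessary. The same holds at $\kappa=0$ without unlabeled pages (Theorem 3).
- **II-2 — Induction cost.** Even with every page labeled, learning at depth $d$ is as hard as learning $d$-juntas, and learning at depth 0 and drift 27 is as hard as learning DNF (Theorem 4).

Section 2 defines the problem. Section 3 treats flat templates, and Section 4 adds alternatives and lists. Sections 5 and 6 discuss expressiveness and efficiency, and Section 7 treats corroboration. We close with related work (Section 8) and open questions (Section 9).

## 2. Wrapper induction

**Pages and tokens.** Some characters are designated as *breaks*. For HTML a natural choice is `>`, but any set will do, including the whole alphabet. A *page* is a string of at most $n$ characters that ends in a break, where $n\ge2$. Cutting after each break divides the page into $L$ *tokens*. *Position* $t$ is the place just after the first $t$ tokens.

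**Templates.** A *template* is a sequence $B_1\cdots B_k$ of *blocks*, with $k\ge 0$. The blocks consume text from left to right, and are of three kinds.

- A *field* $\langle u\rangle$ has a delimiter $u$, a string ending in a break. It consumes the unread text through the first occurrence of $u$ in that text.
- A *choice* $[a_1{:}S_1\mid\cdots\mid a_q{:}S_q]$ has distinct *guard* tokens $a_i$, with $q\le n$. It consumes one token, which must be some $a_i$, and then runs the template $S_i$.
- A *list* $\{S\}_b$ has a *closing token* $b$. It consumes one token and stops if that token is $b$. Otherwise it runs the template $S$ and repeats. Each run of $S$ is an *item*.

Every block consumes at least one token. The *depth* of a template is the maximum nesting of its choices and lists, and templates of depth 0 are *flat*. A page *fits* $T$ if running $T$ consumes exactly that page. No page that fits $T$ is a proper prefix of another.

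**Points and instances.** A template with $k$ blocks has *points* $0,\dots,k$, where point $i$ follows the first $i$ blocks. An *instance* $I$ of a subtemplate specifies a branch or an item number for each enclosing block. The whole template $T$ has one instance. A page enters a given instance at most once. If it enters $I$, then $\tau_{I,i}$ denotes the position at which it reaches point $i$.

**Marks and labels.** The user wants the positions of $K$ *marked* points. A branch or block is *marked* if it contains a marked point. We require marks on the point before each marked block and on the last point of the body of each marked list. The *label* of a page gives the position and instance of every visit to each marked point.

With marks written •, the bird guide has the template

```
⟨<UL>⟩ • { ⟨<B>⟩ • ⟨</B>⟩ • ⟨<HR>⟩ ⟨<I>⟩ • ⟨</I>⟩ • ⟨</LI>⟩ • }
```

with closing token `</UL>`. Unlike the labels of [10], ours show record boundaries and select each value together with its closing delimiter, as happens when one selects an element in a browser.

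**Sites and drift.** A *site* is a marked template $T$ together with a distribution $\mathcal D$ on the pages that fit it. It has *drift at most $\kappa$* if the following conditions hold, where $w$ ranges over prefixes of positive probability.

- **(D1)** For each instance $I$ and point $i$, one interval of length $\kappa$ contains $\mathbb E[L-\tau_{I,i}\mid w]$ for all prefixes $w$ ending at $\tau_{I,i}$. This is the *tail interval* of $(I,i)$.
- **(D2)** For each point $i$ of each subtemplate $S$, including $T$, one interval of length $\kappa$ contains $\mathbb E[\tau_{I,i}-\tau_{I,0}\mid w]$ for all instances $I$ of $S$ and all prefixes $w$ ending at $\tau_{I,0}$. This is the point's *offset interval*.

We fix such intervals, each meeting $[0,n]$. Section 5 gives examples.

**The induction problem.** The learner knows the breaks and the bounds $n,d,\kappa$. It receives independent unlabeled pages from $\mathcal D$ and some labeled pages. It must output a *wrapper*, a procedure that maps a page to a label or abstains.

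## 3. Flat templates

Throughout Sections 3 and 4, fix a site with drift at most $\kappa<1/2$ and put $\gamma=1-2\kappa$. "Page" means a page that fits $T$, including pages of probability zero. The lemmas of this section apply to all templates. Only the candidate generator is specific to the flat case.

### 3.1. Cursors and candidates

A *cursor* $\rho$ is a deterministic procedure that reads tokens from left to right and halts at a position $t_\rho$, either succeeding or failing. It fails if it tries to read past the end. We write $\rho{\downarrow}$ for the set of pages on which it succeeds. Since no page is a proper prefix of another, whether a cursor halts at $t$, and with which outcome, depends only on the first $t$ tokens.

A cursor $\rho$ is *anchored at* $\tau_{I,i}$ if every page in $\rho{\downarrow}$ enters $I$ and has $t_\rho=\tau_{I,i}$. A cursor $\sigma$ *tracks $\tau$ from $\rho$* if $\sigma{\downarrow}\subseteq\rho{\downarrow}$ and, on every page in $\rho{\downarrow}$,

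$$t_\sigma\le\tau,\quad\text{with equality if }\sigma\text{ succeeds}.$$

Its *loss* is $\Pr[\rho{\downarrow}\setminus\sigma{\downarrow}]$. A tracker may give up, but it never overshoots and never reports a wrong position. In particular, it is anchored at $\tau$.

We will repeatedly use the following observation. Suppose an event $A$ is decided when some cursor halts, and on $A$ that cursor halts no later than $\tau_{I,i}$. Then $A$ is a union of the prefix events in (D1), so $\mathbb E[L-\tau_{I,i}\mid A]$ lies in the tail interval. The same reasoning applies to (D2) for events decided by $\tau_{I,0}$.

A *generator* $\mathsf{cands}(\alpha)$ returns cursors that continue from where $\alpha$ succeeds. It is *$\eta$-adequate* for an instance $I$ if, whenever it is called on a cursor $\alpha$ anchored at the start $\tau_{I,i-1}$ of a block, it returns a cursor that tracks $\tau_{I,i}$ from $\alpha$ with loss at most $\eta$.

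For flat templates, $\mathsf{cands}(\alpha)$ draws one page $P^*$ from $\alpha{\downarrow}$. For every substring $u$ of $P^*$ that ends in a break, it returns the cursor "run $\alpha$, then $\langle u\rangle$". There are at most $n^2$ of these. The true delimiter occurs in $P^*$, so this generator is adequate with zero loss.

### 3.2. Candidate validity

Let $\eta>0$, and suppose that each call of the generator returns at most $c/(n+1)$ cursors. Put

$$\lambda=10c^2n\eta/\gamma,\qquad \theta=16n^2\lambda/\gamma. \tag{1}$$

A *test* $X\preceq x$ is a sample-based comparison that must pass if $X\le x$ and must fail if $X>2x$. For now, assume that all tests and estimates meet their specifications. Section 3.4 accounts for the sampling.

We build cursors $\rho_0,\rho_1,\dots$ in order. At step $j$, let $G=\rho_j{\downarrow}$. The *pool* consists of the candidates generated from $\rho_0,\dots,\rho_j$, considered on $G$. We modify each so that, if it would halt at or before $t_{\rho_j}$, it instead fails at $t_{\rho_j}$. A member $\sigma$ of the pool *survives* if it passes the following tests.

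**Test A.** $\Pr[G\setminus\sigma{\downarrow}]\preceq\eta$.

**Test B.** For every $\sigma'$ in the pool, and for both $A=\{t_\sigma<t_{\sigma'}\}$ and $A=\{t_{\sigma'}<t_\sigma\}$,

$$\Pr[G]\,\Big(\big|\mathrm{Cov}_G(L-t_\sigma,\mathbf 1_A)\big|-\kappa\,\mathrm{Var}_G(\mathbf 1_A)\Big)\preceq n\eta .$$

The subscript $G$ denotes conditioning on $G$. Test B forces the survivors to halt in an almost fixed order.

**Lemma 1.** *Let $\sigma,\sigma'$ survive, and let $p=\Pr[t_\sigma<t_{\sigma'}\mid G]$. Then $\Pr[G]\min(p,1-p)\le 8n\eta/\gamma$.*

**Proof.** Let $A=\{t_\sigma<t_{\sigma'}\}$, and assume $0<p<1$. For any random variable $Y$,

$$\mathrm{Cov}_G(Y,\mathbf 1_A)=p(1-p)\big(\mathbb E[Y\mid G\cap A]-\mathbb E[Y\mid G\setminus A]\big). \tag{2}$$

Take $Y=(L-t_\sigma)-(L-t_{\sigma'})$. This is at least 1 on $A$ and at most 0 elsewhere, so the covariance is at least $p(1-p)$. Both cursors passed Test B for $A$, so the covariance is at most $2\kappa p(1-p)+4n\eta/\Pr[G]$. Hence $\Pr[G]\,p(1-p)\le4n\eta/\gamma$. Finally, $\min(p,1-p)\le2p(1-p)$. □

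### 3.3. The chain algorithm

Sampling cannot separate a true boundary from a candidate that differs from it very rarely. Choosing between them would introduce errors that later steps could amplify. We therefore retain all the earliest survivors and require them to agree.

**Procedure** $\mathsf{chain}(\rho)$

1. If $\Pr[\rho{\downarrow}]\preceq\theta$, return the empty chain. Otherwise set $\rho_0=\rho$ and $j=0$.
2. Call $\mathsf{cands}(\rho_j)$, form the pool, and find the survivors. If there are none, return $\rho_0,\dots,\rho_j$.
3. Let $Z$ be the set of survivors $\sigma$ for which no survivor $\sigma'$ has $\Pr[t_{\sigma'}<t_\sigma\mid G]>1/2$.
4. Define $\rho_{j+1}$ as follows. If $\rho_j$ fails, it fails at the same position. Otherwise it halts as soon as any survivor halts. It succeeds if the survivors halting at that position are exactly $Z$ and all of them succeed.
5. Increment $j$ and go to step 2.

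The next lemma holds whether or not $\rho$ is related to the template.

**Lemma 2.** *A nonempty chain has at most $n+1$ cursors. Each cursor after the first succeeds only if its predecessor does, and at a strictly later position. The probability that $\rho$ succeeds and the last cursor fails is at most $n\lambda$.*

**Proof.** Suppose inductively that $j\le n$ and that each earlier step lost probability at most $\lambda$. Then $\Pr[G]>\theta-n\lambda\ge15n\lambda$, and the pool has at most $c$ members. By Lemma 1, each probability in step 3 is within $1/15$ of 0 or 1, so sampling can determine $Z$.

Call a page in $G$ *regular* if all survivors succeed on it and every comparison $t_\sigma<t_{\sigma'}$ between survivors has its majority outcome. By Test A and Lemma 1, the other pages in $G$ have total probability at most

$$2c\eta+8c^2n\eta/\gamma\le\lambda .$$

On a regular page, the survivors that halt first are exactly $Z$. Thus $Z$ is nonempty, $\rho_{j+1}$ succeeds on all regular pages, and this step also loses at most $\lambda$.

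Members of the pool succeed only after $t_{\rho_j}$. Hence $\rho_{j+1}$ succeeds only at positions at least $j+1$. It succeeds on some page, so $j+1\le n$. □

**Lemma 3.** *Let $\rho$ be anchored at $\tau_{I,0}$, and let the generator be $\eta$-adequate for $I$. If $\mathsf{chain}(\rho)$ is nonempty, then each $\tau_{I,i}$ is tracked from $\rho$ by one of its cursors.*

**Proof.** Write $\tau_i=\tau_{I,i}$ for $0\le i\le k$. We maintain an index $r$ such that $\tau_0,\dots,\tau_r$ have trackers among $\rho_0,\dots,\rho_j$ and, if $r<k$,

$$t_{\rho_j}\le\tau_{r+1}\text{ on }\rho{\downarrow},\qquad t_{\rho_j}<\tau_{r+1}\text{ on }\rho_j{\downarrow}. \tag{3}$$

This holds initially with $j=r=0$. Suppose $r<k$, and put $\tau=\tau_{r+1}$.

The generator has been called on the tracker of $\tau_r$, and returned a tracker of $\tau$. Let $\sigma$ be its modified version in the pool. By (3), the modification changes none of its successes on $G$ and preserves $t_\sigma\le\tau$ there. Thus $\sigma$ passes Test A.

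For an event $A$ in Test B, both $G\cap A$ and $G\setminus A$ are decided at position $t_\sigma\le\tau$. Condition (D1) and identity (2) give

$$|\mathrm{Cov}_G(L-\tau,\mathbf 1_A)|\le\kappa\,\mathrm{Var}_G(\mathbf 1_A).$$

On $G$, the variable $\tau-t_\sigma$ lies in $[0,n]$ and vanishes when $\sigma$ succeeds. Therefore

$$|\mathrm{Cov}_G(\tau-t_\sigma,\mathbf 1_A)|\le\mathbb E[\tau-t_\sigma\mid G]\le n\eta/\Pr[G].$$

Adding these inequalities shows that $\sigma$ passes Test B.

So $\sigma$ survives, the chain continues, and $t_{\rho_{j+1}}\le\tau$ on $\rho{\downarrow}$. There are two cases.

- If $\sigma\notin Z$, then $\rho_{j+1}$ succeeds only strictly before $\sigma$ halts. Hence (3) persists.
- If $\sigma\in Z$, then $\rho_{j+1}$ succeeds only when and where $\sigma$ does, so it tracks $\tau$. We increment $r$. If points remain, (3) holds because the next point is strictly later than $\tau$.

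The chain cannot end while $r<k$, and it is finite by Lemma 2. □

### 3.4. Sampling

Every conditioning event above has probability at least $\lambda$. Every tested quantity is a simple function of a few expectations of variables bounded by $n$. We use fresh pages for each estimate. By Hoeffding's inequality and a union bound, $\mathrm{poly}(n,c,1/\gamma,1/\eta,\log(1/\delta))$ pages make all estimates meet their specifications with probability $1-\delta$. We stop any run that exceeds this budget.

Now start from the cursor that succeeds at position 0, take $c=(n+1)n^2$, and choose $\eta$ so that $2\theta=\varepsilon<1$. Lemmas 2 and 3 give the following.

**Theorem 1.** *For a flat site with drift at most $\kappa<1/2$, the chain algorithm uses only unlabeled pages and runs in time $\mathrm{poly}(n,1/\gamma,1/\varepsilon,\log(1/\delta))$. With probability at least $1-\delta$, it returns at most $n+1$ cursors such that one is anchored at each point of the template, and all succeed at strictly increasing positions on a set of pages of probability at least $1-\varepsilon$.*

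The chain may contain extra cuts, for instance inside constant text. A label is needed only to say which cuts the user wants.

## 4. Beyond flat templates

To pass a choice, we must recognize the same boundary in different branches. To pass a list, we must recognize it in different items. We cannot afford to compare the distributions of the remaining text, which may be very complex. Instead we identify each boundary by one number.

### 4.1. Names

Let $M$ be the set of multiples of $\gamma/16$ in $[0,n+1]$. For a nonempty chain, let $H$ be the event that its last cursor succeeds. The *offset name* and *tail name* of $\rho_l$ are estimates of

$$\mathbb E[t_{\rho_l}-t_{\rho_0}\mid H]\qquad\text{and}\qquad\mathbb E[L-t_{\rho_l}\mid H],$$

computed to within $\gamma/32$ and rounded to the nearest member of $M$. Each name has error at most $\gamma/16$. By Lemma 2, names of the same kind in one chain differ by at least $1-\gamma/8$.

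To *pick* name $m$ from a chain is to take the cursor whose name is nearest to $m$. Picking from an empty $\mathsf{chain}(\rho)$ gives the cursor that fails when $\rho$ halts.

**Lemma 4.** *Let $\rho$ be anchored at $\tau_{I,0}$, and let the generator be $\eta$-adequate for $I$. Let $Y=\tau_{I,i}-\tau_{I,0}$ for offset names, or $Y=L-\tau_{I,i}$ for tail names. Let $J$ be an interval of length $\kappa$ that contains $\mathbb E[Y\mid\rho{\downarrow}]$ if this is defined.*

*(a) In a nonempty chain, the name of the tracker of $\tau_{I,i}$ is within $\gamma/8$ of $J$.*

*(b) Picking any $m$ within $\gamma/8$ of $J$ gives a cursor that tracks $\tau_{I,i}$ from $\rho$ with loss at most $2\theta$.*

**Proof.** For (a), Lemma 2 and $0\le Y\le n$ give

$$\big|\mathbb E[Y\mid H]-\mathbb E[Y\mid\rho{\downarrow}]\big|\le n\cdot n\lambda/\theta=\gamma/16 .$$

The tracker's name is within $\gamma/16$ of $\mathbb E[Y\mid H]$.

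For (b), an empty chain implies $\Pr[\rho{\downarrow}]\le2\theta$, and the claim is immediate. Otherwise, the tracker's name is within $\kappa+\gamma/4=1/2-\gamma/4$ of $m$. Every other name is therefore at distance at least $1/2+\gamma/8$ from $m$. So the tracker is picked, and its loss is at most $n\lambda\le2\theta$. □

### 4.2. Choices and lists

We define generators $\mathsf{cands}_h$ for $0\le h\le d$. The procedure $\mathsf{chain}_h$ uses $\mathsf{cands}_h$, with parameters $\eta_h,\lambda_h,\theta_h$ related by (1). We set

$$c=(n+1)\big(n^2+(n+1)|M|\big),\qquad \eta_{h+1}=2n\theta_h=320c^2n^4\eta_h/\gamma^2. \tag{4}$$

Every $\mathsf{cands}_h(\alpha)$ draws $P^*$ and returns the field candidates of Section 3.1. For $h\ge1$, it adds two more kinds.

*Choice candidates.* Sample pages, and collect the set $Q$ of tokens that immediately follow a success of $\alpha$. Use enough pages that, with high probability, $Q$ includes every $a$ with

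$$\Pr[\alpha\text{ succeeds and the next token is }a]\ge2\theta_{h-1}.$$

If $|Q|>n$, replace $Q$ by the empty set. For $a\in Q$, let $\alpha^a$ run $\alpha$, read one more token, and succeed if that token is $a$. Compute $\mathsf{chain}_{h-1}(\alpha^a)$.

For each $m\in M$, return the following cursor. It runs $\alpha$ and reads a token $a$. It fails if $a\notin Q$. Otherwise it behaves as the cursor picked by tail name $m$ from the chain for $a$.

*List candidates.* For each token $b$ of $P^*$ and each $m\in M$, put $\alpha_0=\alpha$ and define the following for $j=1,\dots,n$.

- The cursor $\beta_j$ runs $\alpha_{j-1}$, reads one more token, and succeeds if that token is not $b$.
- The cursor $\alpha_j$ is picked by offset name $m$ from $\mathsf{chain}_{h-1}(\beta_j)$.

Return the cursor that follows $\alpha_0,\alpha_1,\dots$ in turn. After each success it reads a token, succeeds if that token is $b$, and otherwise follows the next $\alpha_j$. It fails when the cursor it is following fails.

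**Lemma 5.** *The generator $\mathsf{cands}_h$ is $\eta_h$-adequate for every instance of a subtemplate of depth at most $h$.*

**Proof.** We use induction on $h$. Let $\alpha$ be anchored at the start of a block that ends at $\tau=\tau_{I,i}$. Fields were handled in Section 3.1, which also settles $h=0$.

Suppose the block is a choice. Every sampled token is one of its guards, so $Q$ is not discarded. For $a\in Q$, the cursor $\alpha^a$ is anchored at the start of the corresponding branch, whose last point is at $\tau$. By (D1), all the values $\mathbb E[L-\tau\mid\alpha^a{\downarrow}]$ lie in the tail interval of $(I,i)$. Take $m\in M$ within $\gamma/8$ of that interval.

By induction and Lemma 4(b), the candidate for $m$ tracks $\tau$ on each branch in $Q$. On any other branch it fails just after the guard, which is no later than $\tau$. Each of the at most $n$ guards contributes at most $2\theta_{h-1}$ to the loss, whether or not it is in $Q$.

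Suppose the block is a list. Its closing token $b$ occurs in $P^*$. Take $m\in M$ within $\gamma/8$ of the offset interval of the body's last point. By induction on $j$, the cursor $\beta_j$ is anchored at the start of item $j$. Condition (D2) and Lemma 4(b) then show that $\alpha_j$ tracks the end of that item from $\beta_j$, with loss at most $2\theta_{h-1}$. A list has fewer than $n$ items, so the candidate for $(b,m)$ tracks $\tau$.

In both cases the loss is at most $2n\theta_{h-1}=\eta_h$. □

### 4.3. The unlabeled stage

The learner calls $\mathsf{chain}_d$ on the cursor that succeeds at position 0. It stores everything built during the recursion, and we call this record the *atlas*.

A call of $\mathsf{chain}$ makes at most $(n+1)(n+n^2|M|)$ calls of $\mathsf{chain}$ at the next level. Hence the total number of calls to both procedures is at most some $N=(n/\gamma)^{O(d+1)}$, which does not depend on $\eta_0$. Choose $\eta_0$ so that $2n\theta_dN=\varepsilon$. By (4),

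$$1/\eta_0=(n/\gamma)^{O(d+1)}/\varepsilon .$$

The argument of Section 3.4 applies to all calls, including the sampling of names and of the sets $Q$. Thus all specifications are met with probability $1-\delta$, using

$$(n/\gamma)^{O(d+1)}\,\mathrm{poly}\big(1/\varepsilon,\log(1/\delta)\big) \tag{5}$$

pages and time. To evaluate the cursors on a page, we process them in order of construction and store each outcome, so shared subprocedures are not recomputed.

Call a page *exceptional* if either of the following happens on it.

- For some call $\mathsf{chain}_h(\rho)$, the cursor $\rho$ succeeds, but the chain is empty or its last cursor fails.
- For some call $\mathsf{cands}_h(\alpha)$ with $h\ge1$ and $\alpha$ anchored at the start of a choice, $\alpha$ succeeds but the next token is outside $Q$.

By Lemma 2 and the definition of $Q$, each call contributes probability at most $2n\theta_d$. The exceptional pages therefore have probability at most $\varepsilon$.

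### 4.4. The wrapper

A *key* gives a name $m_x\in M$ for each marked point $x$, a guard for each marked branch, and a closing token for each marked list. It is *valid* if these tokens are correct and each $m_x$ is within $\gamma/8$ of the offset interval of $x$.

Given a key, the wrapper processes $T$ with the top-level chain. It processes a subtemplate $S$ with a chain as follows.

1. Abstain if the chain is empty or its last cursor fails.
2. For each marked point $x$ of $S$, report the position of the cursor picked by offset name $m_x$.
3. For each marked block of $S$, let $\alpha$ be the cursor picked for the point before it, and consult the stored call $\mathsf{cands}(\alpha)$.
   - For a choice, abstain if the next token is outside $Q$. If it is the guard of a marked branch, process that branch with the chain for that guard.
   - For a list with closing token $b$ and last body point $y$, use the cursors stored for $(b,m_y)$. For $j=1,2,\dots$, while the token after $\alpha_{j-1}$ is not $b$, process item $j$ with the chain for $\beta_j$.

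**Lemma 6.** *With a valid key, the wrapper either returns the correct label or abstains. It abstains only on exceptional pages.*

**Proof.** We claim that each chain used starts from a cursor that succeeds on the page and is anchored at the start of the instance being processed. This holds at the top level.

Suppose it holds for a chain, and step 1 does not abstain. By Lemmas 4(b) and 5, the picked cursors are trackers. They all succeed, so their positions are correct. In step 3, $\alpha$ is therefore anchored at the start of the block. As in the proof of Lemma 5, the cursors $\alpha^a$ and $\beta_j$ are anchored at the starts of the appropriate instances. The correct guards and closing tokens make the wrapper enter exactly the marked instances that the page enters.

Each reason for abstaining is one of the two exceptional events. □

**Lemma 7.** *A valid key can be computed from any labeled, nonexceptional pages that between them visit every marked point.*

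**Proof.** Run the wrapper's traversal on these pages, filling in each entry of the key when it is first needed. Inductively, the entries already filled are valid, so each chain reached starts from a correctly anchored cursor that succeeds. The page is not exceptional, so the chain is nonempty and all its cursors succeed, at distinct positions.

For a marked point $x$, the cursor at the labeled position must then be the tracker supplied by Lemma 3. By Lemma 4(a), its offset name is a valid $m_x$.

At a choice, the label shows which marked branch was taken, if any, and we read its guard from the page. At an empty list there is nothing to do. At a nonempty list, $b$ is the token after the last labeled item. To obtain $m_y$, we read it as above from the first-item chain stored for $(b,0)$. This is legitimate because $\beta_1$ does not depend on $m$. We then continue with the chains for $(b,m_y)$.

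Every marked point is visited, so every entry is filled. □

Together, these lemmas prove our main result.

**Theorem 2.** *Consider a site of depth at most $d$ and drift at most $\kappa<1/2$, and let $0<\varepsilon,\delta<1$. The learner builds its atlas from unlabeled pages within the bound (5). With probability at least $1-\delta$, there is a set $X$ of pages with $\Pr[X]\le\varepsilon$ for which the following holds.*

*From any labeled pages outside $X$ that between them visit every marked point, the learner computes a wrapper that*

- *returns the correct label or abstains on every page that fits the template, and*
- *returns the correct label on every such page outside $X$.*

*Reading a labeled page and running the wrapper each take time $(n/\gamma)^{O(d+1)}$. In particular, if every page in the support of $\mathcal D$ visits every marked point, one random labeled page suffices with probability at least $1-\delta-\varepsilon$.*

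If pages that visit every mark have probability $q>0$, then one labeled page drawn from among them suffices with probability at least $1-\delta-\varepsilon/q$. Decreasing $\varepsilon$ costs only unlabeled pages and time.

## 5. Expressiveness

A record with left and right delimiters is written $\langle\ell_1\rangle\bullet\langle r_1\rangle\bullet\langle\ell_2\rangle\bullet\langle r_2\rangle\bullet\cdots$. The head, open and close delimiters of [10] correspond to further fields, as do the arbitrarily long landmark sequences of STALKER [13]. Choices can express missing attributes and alternative formats, the two main causes of failure in Kushmerick's survey.

Our templates do not contain his six classes. Our lists end with a fixed token at an item boundary, whereas his wrappers search ahead to decide whether another tuple follows.

The drift condition restricts expected lengths only.

**Proposition 1.** *Suppose pages are generated from left to right so that, conditional on all earlier text:*

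- *the expected number of tokens in a field depends only on the field;*
- *the distribution of a choice's guard depends only on the choice; and*
- *the probability that a list closes after $j$ items depends only on the list and $j$.*

*Then the site has drift 0.*

**Proof.** By structural induction, the expected length of each block, given the text before it, is a constant. For a list, downward induction on $j$ shows that its expected remaining length after $j$ items depends only on $j$. The expectations in (D1) are sums of such constants determined by $(I,i)$. Those in (D2) are sums of block constants determined by the point. □

The proposition covers independent fields with arbitrary distributions, however much markup they contain. It also covers fields with a fixed number of tokens whose contents are arbitrarily dependent, such as a bird's name and size. One template may mix the two kinds. On the other hand, a header that announces the number of results can produce large drift.

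## 6. Efficiency

We now show what happens when the hypotheses of Theorem 2 are relaxed. In this section the learner may output any procedure, and abstaining counts as an error.

### 6.1. Sample cost

**Theorem 3.** *Let $K\ge1$ and $\varepsilon\le1/256$, and suppose a learner receives at most $K/(256\varepsilon)$ random labeled pages. In each case below, there is a flat site with $K$ marks and $n=10K$ on which the learner's error exceeds $\varepsilon$ with probability at least $1/7$.*

*(a) The drift is $1/2$, and the learner knows $\mathcal D$ exactly.*

*(b) The drift is 0, and the learner has no additional unlabeled pages.*

**Proof.** Let $\mathtt x,\mathtt y,\mathtt z,\mathtt s$ denote the tokens `x>`, `y>`, `z>`, `s>`. The template consists of $K$ units $\langle u_j\rangle\bullet\langle\mathtt s\rangle$, where each $u_j$ is either `>` or $\mathtt x$. The units generate their texts independently. Put $\pi=128\varepsilon/K$.

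For (a), a unit's text is $\mathtt{xzs}$ with probability $1-\pi$, and $\mathtt{yxs}$ or $\mathtt{yxzs}$ with probability $\pi/2$ each. This distribution does not depend on $u_j$. If $u_j$ is `>`, the expected number of tokens left in the unit at the mark is 2 or $5/2$, according to the prefix. If $u_j=\mathtt x$, it is 2 or $3/2$. Either way, the drift is $1/2$. Call $\mathtt{yxs}$ the *ambiguous* text.

For (b), the first field is $\mathtt x$ with probability $1-\pi$. Otherwise it is $\mathtt y$ if $u_j$ is `>`, and $\mathtt{yx}$ if $u_j=\mathtt x$. The second field is independently $\mathtt{xs}$ or $\mathtt{xxs}$, with equal probability. The drift is 0 by Proposition 1. Here the ambiguous text is $\mathtt{yxxs}$.

In both cases, texts that begin with $\mathtt x$ have the same probabilities and labels under both values of $u_j$. The ambiguous text has probability $\pi/2$ under both values, but is labeled differently.

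Choose the $u_j$ independently and uniformly. With probability at least $1/2$, unit $j$ begins with $\mathtt x$ on every labeled page. In that event, $u_j$ remains uniform given everything the learner sees.

Let $F_j$ be the event that, on a new page, unit $j$ is ambiguous and all other units begin with $\mathtt x$. These events are disjoint, and

$$\Pr[F_j]\ge(\pi/2)(1-K\pi)\ge\pi/4 .$$

Conditional on $F_j$, the page distribution does not depend on the template, and the label depends on the template only through $u_j$. Any wrapper therefore errs on at least half of $F_j$ for at least one value of $u_j$. Call $j$ *bad* if the learned wrapper does so for the true value.

Each $j$ is bad with probability at least $1/4$. Since at most $K$ units are bad, at least $K/8$ are bad with probability at least $1/7$. The error is then at least $(K/8)(\pi/8)=2\varepsilon$. By averaging, some fixed template attains this bound. □

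### 6.2. Induction cost

A *$d$-junta* is a Boolean function that depends on $d$ of its variables.

**Theorem 4.** *Suppose all training pages are labeled.*

*(a) Learning $d$-juntas on $v$ variables under the uniform distribution, to error $2\varepsilon$, reduces to learning sites with depth $d$, drift 0 and $n=2v+6$ to error $\varepsilon$.*

*(b) Distribution-free learning of DNF reduces in polynomial time to learning flat sites with drift at most 27.*

**Proof.** (a) Given an example $(x,f(x))$, write the bits of $x$ as tokens `0>` and `1>`. Append $f(x)+U$ copies of $\mathtt z$, where $U$ is a fair bit, and then $\mathtt s$. Label position $v+f(x)$.

The template is a decision tree. It passes each irrelevant bit with a field whose delimiter is `>`, and branches on each relevant bit with a choice. Each leaf passes the remaining bits and $f(x)$ further tokens. After the outermost choice come the mark and the field $\langle\mathtt s\rangle$. The drift is 0 by Proposition 1.

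To predict $f(x)$, run the learned wrapper on the page for $x$ with exactly one $\mathtt z$. Given $x$, this page has probability $1/2$ whatever $f(x)$ is, so the prediction error is at most $2\varepsilon$.

(b) Consider formulas with $r$ terms on $v$ variables. After an initial step 0, each term has one *literal step* per variable and then one *closing step*. Set $b_0=0$. Set $b_i=b_{i-1}+1$ for a literal step, and $b_i=b_{i-1}+2$ for a closing step. Each literal step has three tokens, meaning that its variable is positive, negated, or absent in the term. Every other step has one token. All these tokens are distinct and of equal length.

The page for an assignment $x$ is a sequence of numbered slots followed by an end token. The slots are filled as follows.

- The token of step 0 goes in slot 1.
- Each token of literal step $i$ goes in slots $b_i$ and $b_i+2$. It also goes in slot $b_i+1$ if $x$ satisfies it, where "absent" is always satisfied. Otherwise a filler token takes that place.
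- The token of closing step $i$ goes in slots $b_i$ and $b_i+1$.

Within a slot, tokens appear in decreasing order of step. The template has one field for each step, whose delimiter is the token that the formula selects. These fields are followed by the mark and a field for the end token.

Say that the run is in *state* $s$ after step $i$ if it is in slot $b_i+s$. It starts in state 1. The order within slots forces each step to move to a later slot. Hence a literal step preserves states 0 and 2, and changes state 1 to state 2 exactly when its literal is false. A closing step sends states $0,1,2$ to $0,0,1$. The final state is therefore 0 exactly when some term is satisfied.

The label is thus one of two known positions, according to the value of the formula. The page itself depends only on $x$, $r$ and $v$. Finally, all pages have the same layout, each slot holds at most nine tokens, and each point varies over at most three consecutive slots. So the drift is at most 27 under every distribution on $x$. □

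The best junta algorithms known to us take time $v^{\Omega(d)}$ [12,16], so (a) is evidence that depth must appear in the exponent. Daniely and Vardi [9] proved that polynomial-size DNF cannot be learned in polynomial time if local pseudorandom generators with polynomial stretch exist. Under that assumption, (b) rules out efficient learning at large constant drift, however many pages are labeled.

## 7. Corroboration

The labeled page in Theorem 2 only selects among cursors that have already been built. A much weaker signal can do the same.

Suppose that no choice is marked and that marked lists are never empty. Then every page in the support visits each marked point in its *first instance*, the one in which all item numbers are 1.

A *recognizer* for a marked point guesses the position of that visit. A recognizer for a marked list guesses its closing token. A recognizer has *advantage* $\Delta$ if it is right with probability at least $1/2+\Delta$ on a random page. Its mistakes may depend arbitrarily on the page and on the mistakes of other recognizers. The learner is told which recognizer belongs to which mark or list, and how these are nested.

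**Theorem 5.** *Consider such a site, with depth at most $d$ and drift at most $\kappa<1/2$. Suppose all recognizers have advantage $\Delta>0$, and let $\varepsilon\le\Delta/2$. Given the atlas and the recognizers' guesses on $\lceil2\Delta^{-2}\ln(2K/\delta)\rceil$ fresh pages, the learner obtains a wrapper with the guarantees of Theorem 2, with probability at least $1-2\delta$.*

**Proof.** Work downward through the first instances. For a marked point, each page votes for the cursor of the current chain that succeeds at the guessed position, if there is one. Record the offset name of the winner. For a marked list, take the majority guess $b$, and descend to the first-item chain stored for $(b,0)$.

Condition on the atlas meeting its specifications. The chains reached by correct decisions are then fixed, independently of the fresh pages. In any such chain, a correct guess on a nonexceptional page votes for the tracker. Each vote is therefore correct with probability at least $1/2+\Delta/2$.

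There are at most $2K$ elections. By Hoeffding's inequality, each is lost with probability at most $\delta/(2K)$. If all are won, the key is valid by Lemma 4(a), and Lemma 6 applies. □

Keys also allow a limited form of repair. Suppose a site is redesigned within the same bounds $n,d,\kappa$. Suppose also that its marked structure, with the associated guards, closing tokens and offset intervals, stays the same. Its field delimiters may all change. The old key is still valid, so Lemma 6 gives a new wrapper from a new atlas, with no labels or recognizers.

## 8. Related work

**Supervised wrapper induction.** The PAC bounds of [10] hold for every page distribution and grow linearly in $K/\varepsilon$. Theorem 2 removes that growth under the drift assumption. STALKER [13] learns landmark sequences heuristically. Landmark sequences are closely related to shuffle ideals, which Angluin et al. [1] showed to be learnable under the uniform distribution and cryptographically hard in general. Theorem 4(b) follows their idea of simulating formulas by subsequence matching, with a layout that keeps the drift constant.

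**Learning without hand labels.** The closest theoretical result is that of Crescenzi and Mecca [6], who give a polynomial-time unsupervised algorithm that identifies prefix mark-up languages in the limit. Their model separates markup symbols from data symbols, which excludes the confusion in our opening example. We allow that confusion, allow alternatives, and bound the abstention probability from a finite sample. They need neither bounded depth nor bounded drift, so neither result contains the other.

ExAlg [2] uses token statistics to infer templates heuristically. Dalvi et al. [8] enumerate wrappers from noisy annotations and rank them under a model of independent annotation errors. Theorem 5 permits systematic errors. Lerman et al. [11] repair wrappers using learned descriptions of the data.

**Grammars and codes.** Regular prefix codes can be decomposed efficiently into prime factors when their minimal automaton is given [7]. The fact that two factorizations of a prefix code cannot cross suggested Lemma 1, which is a quantitative version for sampled strings. State-merging algorithms for probabilistic automata [5,15] assume a small automaton with distinguishable states. Our fields need not have small automata, and we never learn their distributions.

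**Semi-supervised and reliable learning.** The idea of using unlabeled data to find a structure, and labels only to name its parts, appears in Castelli and Cover [4]. Balcan and Blum [3] obtain learning from one label under a two-view independence assumption. Learning with abstention in place of error is due to Rivest and Sloan [14].

## 9. Discussion and future work

For bounded-depth templates with drift below $1/2$, unlabeled pages determine how to find the boundaries, and one suitable labeled page says which boundaries are wanted. Two ideas make this possible. Expected remaining length puts the plausible boundaries in a fixed order and gives each a numerical name. Cursors that give up no later than their target keep early uncertainty from corrupting later tests.

Several questions remain. Our polynomials have high degree, and we have not measured the drift of real sites. We do not know whether fully supervised learning is tractable for drift between $1/2$ and 27. It would also be valuable to handle lists that have no fixed closing token, and to find a statistic that tolerates headers which predict the length of the page.
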